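\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\dR}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Infeasible Optimal Control in Closed Loop:\\ Growth and Arithmetic Conditions for Single-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\noindent\sf
We consider steering a controllable, single-input, time-invariant linear system to the origin in a fixed time with a bounded control. When this is infeasible, the bang--bang ``best approximation'' control can be applied with a receding horizon. We ask whether the ``gap'' between the constraint sets then tends to zero from every initial state. The gap is measured in a Hilbert norm whose associated linear gain is stabilizing, as is true of the $L^2$ norm. We prove that the growth condition $\|e^{At}\|=O(t)$ is necessary. If it holds and the double imaginary eigenvalues of $A$ are commensurable, we construct a suitable norm for every horizon outside a discrete set. We prove the corresponding statements for global stabilization by saturated linear feedback. This settles both questions for systems with at most seven states. With eight states, the answer depends on arithmetic: for the characteristic polynomial $(s^2+1)^2(s^2+\omega^2)^2$, both kinds of feedback exist for every rational $\omega\in(1,2)$, and neither exists for a residual set of $\omega\in(1,2)$.
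}
\end{abstract}

\section{Introduction}

An optimal control problem with prescribed end states becomes infeasible when the bound on the control is too tight. Burachik, Kaya and Moursi~\cite{BKM} proposed to use, in that case, the control in the box that is nearest to the affine set of controls reaching the target. They proved that this best approximation control is bang--bang, with the gap function as its switching function. They also studied the critically feasible control, which reaches the target with the least possible bound. The double integrator was treated further in~\cite{BCKM}.

The attraction of the best approximation control is that it can be implemented. Since it misses the target, the problem has to be solved again from the new state, as in model predictive control with a terminal constraint. The standard stability theory for that method starts from a feasible state~\cite{MRRS}. In this paper we ask whether implementing the best approximation control eventually removes the infeasibility.

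Far from the origin, the resulting feedback is a relay whose switching function is linear up to a bounded term. Our question is therefore tied to an older one: which systems $\dot x=Ax+bu$ can be globally stabilized by a saturated linear feedback $u=-\sat(Kx)$? Bounded \emph{nonlinear} stabilizers exist whenever $(A,b)$ is controllable and $A$ has no eigenvalue with positive real part~\cite{Teel,SSY}. Fuller~\cite{Fuller}, and later Sussmann and Yang~\cite{SY}, showed that saturated linear feedback fails for chains of three or more integrators. It succeeds for neutrally stable systems~\cite{LCS}, and for such systems together with a double integrator~\cite{TB}. Chitour~\cite{Chitour} proved that it also succeeds for the four-state system with one pair of double imaginary eigenvalues. These results suggest that the right condition is $\|e^{At}\|=O(t)$. To our knowledge, neither its necessity nor its sufficiency has been decided for general single-input systems.

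We treat the two questions together, for controllable single-input systems. For the best approximation problem we allow every Hilbert norm whose associated gain is stabilizing, in the sense of Section~\ref{sec:prel}. This includes the $L^2$ norm of~\cite{BKM}. We prove the following.
\begin{itemize}
\item The condition $\|e^{At}\|=O(t)$ is necessary for both kinds of feedback (Theorem~\ref{thm:escape}).
\item It is sufficient when the double imaginary eigenvalues are commensurable (Theorem~\ref{thm:close}). Here the norm is chosen to suit the system, and a discrete set of horizons is excluded. Commensurability is automatic with at most seven states.
\item It is not sufficient in general. In a family of eight-state systems, both kinds of feedback exist when a ratio of frequencies is rational, and neither exists for a residual set of ratios (Theorem~\ref{thm:arith}).
\end{itemize}

The paper is organized as follows. Section~\ref{sec:prel} defines the closed loop. Section~\ref{sec:escape} constructs escaping solutions, and Section~\ref{sec:close} constructs the stabilizing feedbacks. Section~\ref{sec:arith} proves the arithmetic obstruction. Section~\ref{sec:crit} shows that a different scheme, based on the critically feasible control, needs only the growth condition. Section~\ref{sec:conc} lists what remains open.

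\section{Preliminaries}\label{sec:prel}

Throughout, $(A,b)\in\dR^{n\times n}\times\dR^n$ is controllable and
\begin{equation}\label{sys}
\dot x=Ax+bu,\qquad |u|\le1 .
\end{equation}
Any other bound reduces to this one by scaling $x$. We write $\sat(s):=\max\{-1,\min\{1,s\}\}$.

\subsection{The best approximation feedback}

Fix a horizon $T>0$ and let $Lu:=\int_0^Te^{-At}b\,u(t)\,dt$. The constraints for steering $x$ to the origin split into an affine set and a box:
\[
{\cal A}(x):=\{u\in L^2(0,T)\mid x+Lu=0\},\qquad {\cal B}:=\{u\in L^2(0,T)\mid |u|\le1\ \text{a.e.}\}.
\]
They meet exactly when $x$ lies in ${\cal C}:=L{\cal B}$, which is a compact, convex, symmetric neighbourhood of the origin.

Let $\|\cdot\|$ be a Hilbert norm equivalent to the $L^2$ norm. Then $\min\{\|v\|^2\mid Lv=\xi\}=\xi^TP\xi$ for a positive definite matrix $P$, which we call the \emph{weight}. Every positive definite $P$ occurs: add $(Lv)^TP(Lv)$ to the squared $L^2$ norm of the component of $v$ in $\ker L$. The $L^2$ norm itself has weight $(LL^*)^{-1}$.

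Let $z(x)$ be the projection of $x$ onto ${\cal C}$ in the metric $P$, and put $\xi:=x-z(x)$ and $\lambda:=P\xi$. The distance between ${\cal A}(x)$ and ${\cal B}$ is
\[
\gap(x)=(\xi^TP\xi)^{1/2}.
\]
If $x\notin{\cal C}$, then $\varphi(t):=\lambda^Te^{-At}b$ has finitely many zeros in $[0,T]$, and $z(x)$ maximizes $\lambda^Tz$ over ${\cal C}$. Hence $z(x)=L(\sgn\varphi)$, and the best approximation control is $u_{\cal B}=-\sgn\varphi$. For the $L^2$ norm this is \cite[Theorem~3]{BKM}.

A \emph{best approximation feedback} is a measurable map $\kappa:\dR^n\to[-1,1]$ with $\kappa(x)=-\sgn(b^T\lambda)$ whenever $b^T\lambda\neq0$. Its other values, including those in ${\cal C}$, are arbitrary. Solutions are understood in the sense of Filippov~\cite{Filippov}. We say that the feedback \emph{closes the gap} if $\gap(x(t))\to0$ along every solution. In that case the problem with any bound larger than $1$ becomes feasible in finite time.

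\begin{lemma}\label{lem:V}
Let $V:=\frac12\gap^2$. Along every solution under a best approximation feedback,
\[
\dot V=\xi^TPA\xi-|\xi^TPe^{-AT}b|\qquad\text{for a.e. }t .
\]
\end{lemma}
\begin{proof}
The function $V$ is $C^1$ with gradient $\lambda$, so we may assume that $\lambda\neq0$. By continuity of $\lambda$, Filippov solutions satisfy $\lambda^Tbu=-|\varphi(0)|$. Also $\lambda^TAz(x)=-\int_0^T\dot\varphi\sgn\varphi\,dt=|\varphi(0)|-|\varphi(T)|$. Adding these two terms to $\lambda^TA\xi$ gives the formula.
\end{proof}

\subsection{Relay-like feedback}

A measurable map $\kappa:\dR^n\to[-1,1]$ is \emph{relay-like}, with \emph{gain} $K\in\dR^{1\times n}$ and \emph{width} $M>0$, if
\[
\kappa(x)=-\sgn(Kx)\quad\text{whenever}\quad|Kx|\ge M .
\]
The feedback $-\sat(Kx)$ is relay-like. So is a best approximation feedback, with $K=b^TP$, because $z(x)$ is bounded.

A gain $K$ is \emph{stabilizing} if $A-\gamma bK$ is Hurwitz for some $\gamma>0$. A weight $P$ is \emph{stabilizing} if $b^TP$ is. If $-\sat(Kx)$ makes the origin asymptotically stable, then $K$ is stabilizing. By Kleinman's theorem~\cite{Kleinman}, $A-bb^T(LL^*)^{-1}$ is Hurwitz for every $T>0$, so the $L^2$ weight is always stabilizing.

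\begin{remark}[Smoothing]\label{rem:smooth}
Mollifications of a relay-like feedback at small scales are smooth and relay-like, with gain $K$ and width $M+1$. Locally uniform limits of their solutions, as the scale tends to zero, are Filippov solutions for the original feedback. The bounds on the solutions constructed in Lemmas~\ref{lem:spiral} and~\ref{lem:periodic} depend on the feedback only through $K$ and $M$. By the Arzel\`a--Ascoli theorem, we may therefore assume in those lemmas that $\kappa$ is smooth.
\end{remark}

\subsection{Spectral coordinates}

Suppose that $A$ has no eigenvalue with positive real part. Let $i\omega_j$ be its distinct imaginary eigenvalues, with multiplicities $r_j$. We count zero as imaginary and list both members of each conjugate pair. By controllability, there are coordinates in which \eqref{sys} reads
\begin{equation}\label{spec}
\dot x_{j,l}=i\omega_jx_{j,l}+x_{j,l-1}\quad(1\le l\le r_j,\ \ x_{j,0}:=u),\qquad \dot x_s=A_sx_s+b_su .
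\end{equation}
Here $A_s$ is Hurwitz, and conjugate eigenvalues have conjugate coordinates. Write $Kx=\sum c_{j,l}x_{j,l}+K_sx_s$. The principal part of $G(s):=K(sI-A)^{-1}b$ at $i\omega_j$ is $\sum_lc_{j,l}(s-i\omega_j)^{-l}$. We call $c_j:=c_{j,r_j}$ the \emph{leading coefficient}. The identity
\begin{equation}\label{det}
\det(sI-A+\gamma bK)=\det(sI-A)\,(1+\gamma G(s))
\end{equation}
shows that every $c_j$ is nonzero when $K$ is stabilizing.

We shall use the following two conditions.
\begin{itemize}
\item[(G)] $\|e^{At}\|=O(t)$ as $t\to+\infty$. Equivalently, $A$ has no eigenvalue with positive real part and $r_j\le2$ for all $j$.
\item[(C)] There is $\tau>0$ such that $e^{i\omega_j\tau}=1$ whenever $r_j=2$.
\end{itemize}

\section{Escape to Infinity}\label{sec:escape}

In both lemmas of this section, $A$ has no eigenvalue with positive real part, $r:=\max_jr_j$, and the feedback is relay-like with gain $K$.

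\begin{lemma}\label{lem:spiral}
Let $r\ge2$. Let $i\omega$, $\omega>0$, be an eigenvalue of multiplicity $r$ with leading coefficient $c\ne0$. Suppose that none of $3i\omega,5i\omega,\ldots$ is an eigenvalue of multiplicity $r$. If $r=2$, suppose also that $c\notin(0,\infty)$. Then some solution satisfies $|x(t)|\to\infty$.
\end{lemma}
\begin{proof}
\emph{Step 1: a self-similar profile.} As $\gamma$ ranges over $\dR$, the argument of $\prod_{l=1}^r(l+i\gamma\omega)$ ranges over $(-r\pi/2,r\pi/2)$. We can therefore choose $\gamma$ so that
\[
\rho:=-\frac{4c}{\pi\prod_{l=1}^r(l+i\gamma\omega)}>0 .
\]
For large $t$ put $\sigma:=t+\gamma\log t$ and $\zeta_{j,l}:=t^{-l}e^{-i\omega_j\sigma}x_{j,l}$. Then
\[
t\dot\zeta_{j,l}=-(l+i\gamma\omega_j)\zeta_{j,l}+\zeta_{j,l-1},\qquad \zeta_{j,0}:=e^{-i\omega_j\sigma}u .
\]
We write this as $t\dot\zeta=\Lambda\zeta+\beta(\sigma)u$, where $\Lambda$ is invertible. We keep $x_s$ in a fixed ellipsoid ${\cal E}$ that is invariant under all controls with $|u|\le1$. For bounded $\zeta$,
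\[
t^{-r}Kx=Y(\sigma,\zeta)+O(1/t),\qquad Y(\sigma,\zeta):=\sum_{r_j=r}c_je^{i\omega_j\sigma}\zeta_{j,r}.
\]
Let $f$ be the mean value of $-\beta(\sigma)\sgn\cos\omega\sigma$, and let $\zeta^*:=-\Lambda^{-1}f$. The $(j,1)$ entry of $f$ is $-2/\pi$ if $\omega_j=\pm\omega$, and it vanishes unless $\omega_j$ is an odd multiple of $\omega$. By the hypothesis on odd multiples, $Y(\sigma,\zeta^*)=\rho\cos\omega\sigma$.

\emph{Step 2: averaging near the profile.} Suppose that $\delta:=\zeta(t)-\zeta^*$ is small, and consider a window $[t,t+\ell]$ with $\ell\le\sqrt t$. On it, $\zeta$ varies by $O(t^{-1/2})$. The function $\rho\cos\omega\sigma+Y(\sigma,\delta)$ has one uniformly transversal zero near each $\sigma_m:=(m+\frac12)\pi/\omega$, and it is bounded away from zero elsewhere. Hence $u$ equals minus its sign outside a subset of the window of measure $O(1)$. Expanding the positions of the zeros to first order in $\delta$, we get
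\begin{align*}
\int_t^{t+\ell}\beta u
&=-\int\beta(\sigma)\sgn\cos\omega\sigma\,d\sigma-\frac2{\rho\omega}\sum_m\beta(\sigma_m)Y(\sigma_m,\delta)+O(1+\ell|\delta|^2)\\
&=\ell\,(f+D\delta)+O(1+\ell|\delta|^2),
\end{align*}
where the integral and the sum run over the window, and $D$ is a fixed linear map. The second equality holds because both terms reduce to finitely many geometric sums, each of which is bounded or has constant terms.

Put $t_k:=e^kt_0$, with $t_0$ large, and divide $[t_k,t_{k+1}]$ into $O(\sqrt{t_k})$ windows. While $\delta$ stays small on this interval,
\[
\delta(t)=\delta(t_k)+\int_{t_k}^t(\Lambda+D)\delta(s)\,\frac{ds}s+O\big(t_k^{-1/2}+\sup|\delta|^2\big).
\]
By Gronwall's inequality and continuity, $\sup|\delta|=O(|\delta(t_k)|+t_k^{-1/2})$ there. With $E:=e^{\Lambda+D}$, the values $\delta_k:=\delta(t_k)$ and $w_k:=x_s(t_k)$ therefore satisfy
\begin{equation}\label{rec}
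\delta_{k+1}=E\delta_k+R_k(\delta_k,w_k),\qquad w_{k+1}=W_k(\delta_k,w_k)\in{\cal E},
\end{equation}
where $R_k,W_k$ are continuous and $|R_k|\le C(t_k^{-1/2}+|\delta_k|^2)$.

\emph{Step 3: a solution following the profile.} We use the Lyapunov--Perron method. Choose $\alpha\in(0,1/4)$ so that no eigenvalue of $E$ has modulus $e^{-\alpha}$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the smaller and the larger moduli. The sequences $(\delta_k,w_k)_{k\ge0}$ with $|\delta_k|\le t_k^{-\alpha}$ and $w_k\in{\cal E}$ form a convex set, compact in the product topology. On it define a map by $w_0':=0$, $w'_{k+1}:=W_k(\delta_k,w_k)$ and
\[
\delta_k':=\sum_{m<k}E^{k-1-m}\Pi_-R_m(\delta_m,w_m)-\sum_{m\ge k}E^{k-1-m}\Pi_+R_m(\delta_m,w_m).
\]
Since $|R_m|\le2Ct_0^{-\alpha}t_m^{-\alpha}$, the series converge uniformly and $|\delta_k'|\le C't_0^{-\alpha}t_k^{-\alpha}$. For large $t_0$, the Schauder--Tychonoff theorem gives a fixed point. It solves \eqref{rec}, so it comes from a solution with $\zeta(t)\to\zeta^*\neq0$. Thus $|x(t)|\to\infty$.
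\end{proof}

The next lemma is a robust form of the expanding oscillation of a chain of integrators~\cite{Fuller,SY}.

\begin{lemma}\label{lem:zero}
Let $r\ge3$. Suppose that zero is the only imaginary eigenvalue of multiplicity $r$, and that its leading coefficient $c$ is nonzero. Then some solution satisfies $|x(t)|\to\infty$.
\end{lemma}
\begin{proof}
Let $y$ be $r!$ times the last coordinate of the chain at zero, so that $y^{(r)}=r!\,u$.

If $c<0$, start with $y(0)$ large and all other coordinates zero. Under $u\equiv1$ we have $Kx=c\,(y(0)+t^r)/r!+O(1+t^{r-1})<-M$ for all $t\ge0$. This is an escaping solution.

Now let $c>0$, and put ${\cal Q}:=\{q\in[\frac12,2^r]^{r-1}\mid q_{r-1}\ge\frac32\}$. We show that there are times $t_k$ and scales $\tau_k\to\infty$ with
\begin{equation}\label{pos}
t_k\le4\tau_k,\qquad y(t_k)=0,\qquad q:=\Big((-1)^k\,\tau_k^{\,l-r}\,y^{(l)}(t_k)/l!\Big)_{l=1}^{r-1}\in{\cal Q}.
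\end{equation}
Start at a large time $t_0=\tau_0$ so that \eqref{pos} holds, with the coordinates outside the chain equal to zero. All coordinates except $y$ are then $O(t^{r-1})$. Hence $u=-\sgn y$ whenever $|y|\ge Ct^{r-1}$.

Assume \eqref{pos}, and let $p(s):=\sum_{l=1}^{r-1}q_ls^l-s^r$. This polynomial has $p'(0)\ge\frac12$ and a single positive zero $s_*>q_{r-1}\ge\frac32$, which is simple. As $\tau_k\to\infty$, the function $(-1)^k\tau_k^{-r}y(t_k+\tau_ks)$ therefore approaches $p$ in $C^{r-1}$ up to its next zero, and that zero approaches $s_*$. The convergence is uniform in $q\in{\cal Q}$.

The positive numbers $a_m:=q_ms_*^{m-r}$ sum to $1$, so
\[
-\frac{s_*^{\,l-r}p^{(l)}(s_*)}{l!}=\binom rl-\sum_{m=1}^{r-1}a_m\binom ml\in\left[\binom{r-1}{l-1},\binom rl\right].
\]
Since $r-1\ge2$, these vectors lie in a compact subset of the interior of ${\cal Q}$. If $\tau_0$ is large, \eqref{pos} thus holds at the next zero $t_{k+1}$ of $y$, with $\tau_{k+1}:=t_{k+1}-t_k\ge\frac43\tau_k$. Finally, $(p,p')$ is bounded away from zero on $[0,s_*]$, so $|x(t)|\to\infty$.
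\end{proof}

\begin{theorem}[Necessity of Linear Growth]\label{thm:escape}
Suppose that {\rm(G)} fails. Then every relay-like feedback with a stabilizing gain has a solution with $|x(t)|\to\infty$. In particular, no saturated linear feedback is globally stabilizing, and no best approximation feedback with a stabilizing weight closes the gap, whatever the horizon.
\end{theorem}
\begin{proof}
If $A$ has an eigenvalue with positive real part, a large initial value of the corresponding modal coordinate escapes under every control with $|u|\le1$. Otherwise $r\ge3$. If some nonzero imaginary eigenvalue has multiplicity $r$, apply Lemma~\ref{lem:spiral} to the largest such frequency. If none does, apply Lemma~\ref{lem:zero}.
\end{proof}

\section{Closing the Gap}\label{sec:close}

We now assume (G) and (C), and use a low-gain scaling with a small parameter $\eta>0$. Put $w:=\eta x_s$, and
\[
\begin{array}{llll}
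p_j:=\eta x_{j,1},\quad&q_j:=\eta^2x_{j,2},\quad&y_j:=p_j+q_j,\quad&\text{if }r_j=2,\\
p_j:=0,&q_j:=0,&y_j:=\eta x_{j,1},&\text{if }r_j=1.
\end{array}
\]
Then
\begin{equation}\label{scaled}
\dot y_j=i\omega_jy_j+\eta(p_j+u),\qquad\dot q_j=i\omega_jq_j+\eta p_j,\qquad\dot w=A_sw+\eta b_su .
\end{equation}
In the lemmas and proofs of this section, $x$, $A$ and $b$ refer to a real form of \eqref{scaled}, with $|x|^2=\sum_j(|y_j|^2+|q_j|^2)+|w|^2$. We put $y:=\sum_jy_j$, which is real. Constants do not depend on $\eta$ or on the solution.

\subsection{Large states}

At large amplitudes the dissipation is bounded, while the usual averaging errors grow with the state. We remove the growing terms exactly by comparing $y(t)$ with its values at the times $t-l\tau$. The comparison inequality is of the type used by Zames and Falb~\cite{ZF}.

\begin{lemma}\label{lem:far}
For every $C_0$ there is $C$ such that the following holds for small $\eta$. If a solution of \eqref{scaled} satisfies $|u|\le1$ and $uy\le-|y|+C_0\eta$ for a.e.\ large $t$, then $\liminf_{t\to\infty}|x(t)|\le C\eta^{1/4}$.
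\end{lemma}
\begin{proof}
Since $w=O(\eta)$ eventually, we may ignore $w$. Shift time so that the hypothesis holds for $t\ge0$, and extend the solution to $t<0$ with $u=0$. Let $\beta_j:=e^{-i\omega_jt}$, $X_j:=\beta_jy_j$ and $Z_j:=\beta_jp_j$. With $\langle X,X'\rangle:=\re\sum_j\bar X_jX_j'$,
\[
\dot X=\eta(Z+\beta u),\qquad\dot Z=\eta\,\Pi\beta u,\qquad y=\langle\beta,X\rangle,
\]
where $\Pi$ keeps the indices with $r_j=2$. Let $\zeta_j:=e^{-i\omega_j\tau}$. The superscripts ${\rm r}$ and ${\rm n}$ denote the parts of a vector with $\zeta_j=1$ and $\zeta_j\ne1$, respectively. By (C), $Z=Z^{\rm r}$. Put
\[
\theta:=\sqrt\eta,\qquad({\cal M}f)(t):=\theta\int_0^\infty e^{-\theta s}f(t-s)\,ds,\qquad m:={\cal M}(\beta u),
\]
so that $\dot m=\theta(\beta u-m)$. We write $[f]:=\limsup_{t\to\infty}t^{-1}\int_0^tf$. We shall use
\begin{equation}\label{back}
X(t-s)=X(t)-\eta sZ(t)-\eta\int_{t-s}^t\beta u+O(\eta^2s^2).
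\end{equation}

\emph{Step 1: $m^{\rm r}$ is small on average.} If $\zeta_j\ne1$, some power $\zeta_j^k$ has nonpositive real part. The polynomial $\zeta^{2k}-2\re(\zeta_j^k)\zeta^k+1$ then has nonnegative coefficients and vanishes at $\zeta_j$. Let $\nu$ be the product of these polynomials, normalized by $\nu(1)=1$. Define weights $\mu_l\ge0$ by
\[
\sum_{l\ge0}\mu_l\zeta^l=\nu(\zeta)\,\frac{1-e^{-\theta\tau}}{1-e^{-\theta\tau}\zeta}.
\]
They sum to $1$, they are all $O(\theta)$, and they are geometric for $l\ge\deg\nu$. Hence, for $s\ge0$,
\[
\sum_{l\tau>s}\mu_l\zeta_j^l=\begin{cases}e^{-\theta s}(1+O(\theta)),&\zeta_j=1,\\ O(\theta e^{-\theta s}),&\zeta_j\neq1.\end{cases}
\]
Also $\sum_l\mu_l\zeta_j^l=0$ if $\zeta_j\ne1$, and $\sum_l\mu_ll^2=O(1/\eta)$. With $\ell:=\sum_l\mu_ll\tau$, equation \eqref{back} gives
\begin{equation}\label{delay}
y(t)-\sum_l\mu_l\,y(t-l\tau)=\langle\beta,\,X^{\rm n}+\eta\ell Z+\theta m^{\rm r}\rangle+O(\eta).
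\end{equation}
The error term does not depend on the size of the state. Define
\[
E:=\sum_l\mu_l\int_{t-l\tau}^t|y|\ +\ \frac{|X^{\rm n}|^2}{2\eta}+\frac{\ell|Z|^2}2+\frac{|m^{\rm r}|^2}2\ \ge0 .
\]
The derivative of the first term is
\[
|y(t)|-\sum_l\mu_l|y(t-l\tau)|\le C_0\eta-u(t)\Big(y(t)-\sum_l\mu_l\,y(t-l\tau)\Big).
\]
The derivative of the other three is $u\langle\beta,X^{\rm n}+\eta\ell Z+\theta m^{\rm r}\rangle-\theta|m^{\rm r}|^2$. By \eqref{delay}, $\dot E\le-\theta|m^{\rm r}|^2+C\eta$. Therefore $[\,|m^{\rm r}|^2]\le C\theta$, and the function $\epsilon:=|m^{\rm r}|+|{\cal M}m^{\rm r}|$ satisfies $[\epsilon]\le C\sqrt\theta$.

\emph{Step 2: $X$ is small most of the time.} Let $\rho:=|X|+\theta|Z|$. Integrate $y(t-s)$ against $\theta e^{-\theta s}\beta_j(t-s)$ and against $\theta e^{-2\theta s}\beta_j(t-s)$. By \eqref{back}, and because the frequencies are distinct, the results are $X_j-\theta Z_j$ and $\frac12X_j-\frac14\theta Z_j$, up to $O(\theta\rho+\theta)$. Hence ${\cal M}|y|\ge c\rho-C\theta$ for some $c>0$.

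On the other hand, for large $t$ the hypothesis and \eqref{back} give
\[
{\cal M}|y|\le-{\cal M}(uy)+C\eta\le-\langle m,X\rangle+\theta\langle{\cal M}m,Z\rangle+C\theta\le-\langle m^{\rm n},X^{\rm n}\rangle+\epsilon\rho+C\theta .
\]
The vector $W:={\cal M}X^{\rm n}$ satisfies $\dot W=\eta m^{\rm n}$ and $W=X^{\rm n}+O(\theta)$. Consequently
\[
\langle m^{\rm n},W\rangle\le-(c-\epsilon)\rho+C\theta .
\]
Let $U:=(|W|^2+\theta)^{1/2}$, so that $\sqrt\theta\le U\le2(\rho+\sqrt\theta)$. Use the last inequality when $\epsilon\le c/2$, and the bound $|\dot U|\le C\eta$ otherwise. In both cases,
\[
\frac{\dot U}\eta\le-\frac c4\,\frac\rho{\rho+\sqrt\theta}+C\epsilon+C\sqrt\theta .
\]
It follows that $F:=\epsilon+\rho/(\rho+\sqrt\theta)$ satisfies $[F]\le C\sqrt\theta$.

\emph{Step 3: $Z$ becomes small too.} There are arbitrarily late intervals $I$ of length $\theta^{-3/2}$ on which the mean of $F$ is $O(\sqrt\theta)$. Choose $t_1$ in the first third of $I$ and $t_2$ in the last third with $F(t_i)=O(\sqrt\theta)$. Then $X(t_i)=O(\theta)$. Since $\beta u=m+\dot m/\theta$, we have $\eta\int_{t_1}^{t_2}\Pi\beta u=O(\theta)$. Also $Z$ varies by $O(\sqrt\theta)$ on $I$. Therefore
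\[
O(\theta)=\Pi\big(X(t_2)-X(t_1)\big)=\eta(t_2-t_1)Z(t_1)+O(\theta).
\]
As $\eta(t_2-t_1)\ge\sqrt\theta/3$, we get $Z(t_1)=O(\sqrt\theta)$. Thus $|x(t_1)|=O(\eta^{1/4})$.
\end{proof}

\subsection{Choice of the weight}

Let $P_s$ solve $A_s^TP_s+P_sA_s=-2I$, and fix the gain
\begin{equation}\label{gain}
Kx:=y+b_s^TP_sw .
\end{equation}
For $T\ge0$ and real numbers $\alpha_j$, let $H$ be a Hermitian matrix, independent of $\eta$, with off-diagonal entries
\[
H_{jl}:=e^{i\Delta_{jl}T}\,\frac{4+i(\alpha_l-\alpha_j)}{i\Delta_{jl}},\qquad\Delta_{jl}:=\omega_l-\omega_j .
\]
Define $P$ by
\[
x^TPx:=\sum_j(|y_j|^2+|q_j|^2)+w^TP_sw+\eta\sum_{j,l}H_{jl}\bar y_jy_l .
\]
It is uniformly positive definite for small $\eta$.

\begin{lemma}\label{lem:weight}
For small $\eta$ and all $x$,
\begin{equation}\label{ric}
x^TPAx\le-\tfrac12\eta|x|^2+C|x|\,|x^TPe^{-AT}b| .
\end{equation}
For all $T>0$ outside a discrete set, the $\alpha_j$ and the diagonal of $H$ can be chosen so that $b^TP=\eta K$.
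\end{lemma}
\begin{proof}
Let $f:=\sum_je^{i\omega_jT}y_j$ and $\tilde f:=\sum_j(2+i\alpha_j)e^{i\omega_jT}y_j$. Differentiating $\frac12x^TPx$ along \eqref{scaled} with $u=0$ gives
\[
x^TPAx=-|w|^2+\eta\sum_{r_j=2}(|y_j|^2-|q_j|^2)+\eta\Big(\re(\bar f\tilde f)-2\sum_j|y_j|^2\Big)+O(\eta^2|x|^2).
\]
Also $x^TPe^{-AT}b=\eta f+O(\eta|w|+\eta^2|x|)$. Inequality \eqref{ric} follows, since a term $O(\eta|w||x|)$ is at most $\frac12|w|^2+O(\eta^2|x|^2)$.

We have $b^TP=\eta K$ if every row of $H$ sums to zero. The real parts of the row sums can be cancelled by the diagonal. Their imaginary parts vanish when
\[
\sum_{l\ne j}\frac{\sin\Delta_{jl}T}{\Delta_{jl}}\,(\alpha_l-\alpha_j)=4\sum_{l\neq j}\frac{\cos\Delta_{jl}T}{\Delta_{jl}}\qquad\text{for all }j .
\]
The right-hand sides sum to zero. Up to sign, the left-hand side is a symmetric graph Laplacian applied to $\alpha$. For small $T>0$ its edge weights are positive, so it is invertible on vectors with zero sum. Its determinant on that subspace is an entire function of $T$. Hence the system is solvable outside a discrete set.
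\end{proof}

\subsection{Global convergence}

\begin{theorem}[Sufficiency under Commensurability]\label{thm:close}
Suppose that {\rm(G)} and {\rm(C)} hold.
\begin{enumerate}
\item[(a)] Some saturated linear feedback makes the origin globally asymptotically stable.
\item[(b)] For every horizon $T>0$ outside a discrete set, there is a stabilizing weight for which every best approximation feedback closes the gap.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $u=-\sat(Kx/\eta)$, with $K$ as in \eqref{gain}. Use the matrix $P$ with $T=0$, $\alpha=0$ and $H_{jj}=0$. Then $x^TPb=\eta Kx+O(\eta^2|x|)$. By \eqref{ric} and $|u|\le|Kx|/\eta$,
\[
\frac d{dt}\,\frac{x^TPx}2\le-\frac\eta3|x|^2+C\eta|x||Kx|-\eta\min\Big\{|Kx|,\frac{|Kx|^2}\eta\Big\}.
\]
We have $C|x||Kx|\le\frac16|x|^2+\frac32C^2|Kx|^2$. For small $\eta$, the derivative is therefore at most $-\frac16\eta|x|^2$ on a ball whose radius does not depend on $\eta$. So the origin is asymptotically stable, and it attracts a ball of radius independent of $\eta$.

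Eventually $Kx=y+O(\eta)$, and so $uy\le-|y|+O(\eta)$. By Lemma~\ref{lem:far}, every solution enters that ball when $\eta$ is small.

(b) Choose $P$ from Lemma~\ref{lem:weight} with $b^TP=\eta K$. This weight is stabilizing by (a). By Lemma~\ref{lem:V} and \eqref{ric},
\[
\dot V\le-\tfrac12\eta|\xi|^2\qquad\text{whenever }|\xi|\le1/C .
\]
Hence there is $V_0>0$, independent of $\eta$, such that $V$ decays exponentially once $V\le V_0$.

In the scaled coordinates, ${\cal C}$ has diameter $O(\eta)$. The switching function $b^T\lambda/\eta=K(x-z(x))$ is thus eventually $y+O(\eta)$, and Lemma~\ref{lem:far} applies again. Since $V(x)\le\frac12x^TPx$, every solution reaches $\{V\le V_0\}$ when $\eta$ is small.
\end{proof}

\begin{corollary}[At Most Seven States]\label{cor:seven}
For $n\le7$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\|e^{At}\|=O(t)$ as $t\to+\infty$.
\item[(ii)] Some saturated linear feedback is globally asymptotically stabilizing.
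\item[(iii)] For some horizon and some stabilizing weight, a best approximation feedback closes the gap.
\end{enumerate}
\end{corollary}
\begin{proof}
Two different pairs of nonzero double imaginary eigenvalues need eight states, so (C) holds. Apply Theorems~\ref{thm:escape} and~\ref{thm:close}.
\end{proof}

\begin{remark}[Examples]
In the coordinates \eqref{spec}, the feedback of Theorem~\ref{thm:close}(a) is
\[
u=-\sat\Big(\sum_jx_{j,1}+\eta\sum_{r_j=2}x_{j,2}+b_s^TP_sx_s\Big).
\]
The double integrator, the damped oscillator and the machine tool manipulator of~\cite{BKM} satisfy (G) and (C). Each has at most one distinct imaginary eigenvalue, so no horizon is exceptional. For the triple integrator, the $L^2$ best approximation feedback has an escaping solution at every horizon.
\end{remark}

\section{An Arithmetic Obstruction}\label{sec:arith}

We now consider the system \eqref{spec} with
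\begin{equation}\label{eight}
\det(sI-A)=(s^2+1)^2(s^2+\omega^2)^2,\qquad1<\omega<2 .
\end{equation}
It satisfies (G), and it satisfies (C) exactly when $\omega$ is rational. We show that when $\omega$ is very close to a rational number, without being equal to it, the two modes can lock into a large periodic motion.

\subsection{The limiting problem}

Fix positive integers $k_1<k_2<2k_1$. For $\rho>0$ and $\psi\in\dR$, put $a_1:=1$, $a_2:=\rho e^{i\psi}$ and
\[
Y(\vartheta):=\cos k_1\vartheta+\rho\cos(k_2\vartheta+\psi),
\]
\[
h(\rho,\psi):=\frac1{2\pi}\int_0^{2\pi}|Y|\,d\vartheta,\qquad s_j:=\frac1\pi\int_0^{2\pi}e^{-ik_j\vartheta}\sgn Y\,d\vartheta .
\]
The function $h$ is $C^1$, and it is convex in $\rho$. Differentiating it, and using $\int_0^{2\pi}Y'\sgn Y\,d\vartheta=0$, we get
\begin{equation}\label{sj}
\re s_1=2(h-\rho h_\rho),\qquad s_2\bar a_2=2\rho h_\rho+2ih_\psi,\qquad\sum_{j=1}^2k_j\im(s_j\bar a_j)=0 .
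\end{equation}

\begin{lemma}\label{lem:torque}
Let $g>0$ and $\Phi:=h_\rho-g\rho^{-1/3}(h-\rho h_\rho)$. For each $\psi$, the function $\Phi(\cdot,\psi)$ has a unique zero $\rho(\psi)$, at which it changes sign from negative to positive. This zero is continuous in $\psi$, and $h_\rho$ and $h-\rho h_\rho$ are positive there. Moreover, $h_\psi(\rho(\psi),\psi)$ takes both positive and negative values.
\end{lemma}
\begin{proof}
\emph{Step 1: a minimization problem.} Let $Q(\rho):=(1+g\rho^{2/3})^{3/2}$. Then
\[
Q'=g(g+\rho^{-2/3})^{1/2},\qquad Q-\rho Q'=(1+g\rho^{2/3})^{1/2}.
\]
So $Q$ is strictly concave, and $\partial_\rho(h/Q)$ has the sign of $\Phi$. Uniformly in $\psi$, $\Phi$ is negative for small $\rho$ and positive for large $\rho$. At a zero of $\Phi$, put $m:=h/Q>0$. The strictly convex function $h-mQ$ vanishes there together with its derivative, so that zero is the unique minimizer of $h/Q$. This proves all assertions except the last.

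The minimum value $m(\psi)$ is periodic and $C^1$, with $m'=h_\psi/Q$. It remains to show that $m$ is not constant. Suppose that it is.

\emph{Step 2: algebraic equations.} Put $v:=\rho(\psi)^{2/3}$, $a:=\rho(\psi)e^{i\psi}$ and $\tilde a:=\bar a$. Let $z_1,\ldots,z_{2k_2}$ be the roots of
\begin{equation}\label{poly}
az^{2k_2}+z^{k_2+k_1}+z^{k_2-k_1}+\tilde a ,
\end{equation}
which equals $2z^{k_2}Y$ when $z=e^{i\vartheta}$. Let $\varepsilon_l\in\{0,\pm1\}$ record the upward and downward sign changes of $Y$, each counted once. Put $S_k:=\sum_l\varepsilon_lz_l^k$. Integration by parts gives $s_j=2S_{-k_j}/(\pi ik_j)$, and $S_k=\overline{S_{-k}}$.

Since $h_\psi=0$, \eqref{sj} shows that $s_1=2m(Q-\rho Q')$ and $|s_2|=2mQ'$. Hence, for constants $C_1,C_2>0$,
\begin{equation}\label{var}
a\tilde a=v^3,\quad S_{k_1}+S_{-k_1}=0,\quad S_{k_1}S_{-k_1}=C_1(1+gv),\quad vS_{k_2}S_{-k_2}=C_2(1+gv).
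\end{equation}
Fix a vector $\varepsilon$ that occurs for infinitely many $\psi\in[0,2\pi)$. Let ${\cal X}$ be the complex algebraic set of all $(z_1,\ldots,z_{2k_2},a,\tilde a,v)$ with nonzero entries for which the $z_l$ are the roots of \eqref{poly} and \eqref{var} holds. Here $a$ and $\tilde a$ are independent complex variables.

\emph{Step 3: two properties of ${\cal X}$.} First, $a$ and $\tilde a$ stay bounded along any sequence in ${\cal X}$ on which $v$ tends to a limit in $[0,\infty)$. Indeed, if $a\to\infty$, then $\tilde a\to0$ and all roots tend to zero. Thus $S_{k_1}\to0$, contrary to $-S_{k_1}^2=C_1(1+gv)$. The substitution $z\mapsto1/z$ deals with $\tilde a$.

Second, $v$ cannot tend to zero along a sequence in ${\cal X}$. Suppose that it does, and pass to a subsequence on which each root converges in the Riemann sphere. Let $D:=k_2-k_1$, and choose $t$ with $t^D=-\tilde a$. A root tending to zero satisfies $z^D(1+z^{2k_1}+az^{k_1+k_2})=t^D$. As $a$ is bounded, such a root has the form
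\[
z_l=\zeta_l\,t\,(1+O(|t|^{2k_1})),\qquad\zeta_l^D=1,\quad t\to0 .
\]
We may take each $\zeta_l$ to be constant along the sequence. Note that $\zeta_l^{-k_1}=\zeta_l^{-k_2}$ and $k_2<2k_1$. With $\sigma:=\sum\varepsilon_l\zeta_l^{-k_1}$, summed over these roots, we obtain
\[
S_{-k_j}=\sigma t^{-k_j}+O(1),\qquad j=1,2 .
\]
Since $S_{-k_1}$ is bounded by \eqref{var}, we have $\sigma=0$. So $S_{-k_2}$ is bounded, and by symmetry so is $S_{k_2}$. This contradicts the last equation in \eqref{var}.

\emph{Step 4: conclusion.} By Chevalley's theorem, a coordinate on a complex algebraic set takes either finitely many values or all but finitely many. By the second property, $v$ takes finitely many values on ${\cal X}$. So infinitely many of our values of $\psi$ share the same $v>0$. On that fibre of ${\cal X}$, the coordinate $a$ takes infinitely many values and is therefore unbounded. This contradicts the first property.
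\end{proof}

\subsection{Large periodic solutions}

Put $\omega_1:=1$, $\omega_2:=\omega$ and $d_j:=c_{j,1}$. A gain for \eqref{eight} is determined by $c_1,c_2,d_1,d_2$. Let ${\cal K}_N$ be the compact set of gains with
\[
c_j\in[1/N,N],\qquad|d_j|\le N,\qquad\re d_j\ge1/N\qquad(j=1,2).
\]
The next proof uses harmonic balance, a classical method for relay systems~\cite{Tsypkin}, with all harmonics retained.

\begin{lemma}\label{lem:periodic}
For every rational $k_2/k_1\in(1,2)$ and every $N$, there is $\mu_0>0$ with the following property. If $\omega=k_2/k_1+\mu$ and $0<\mu<\mu_0$, then every relay-like feedback with gain in ${\cal K}_N$ and width at most $N$ has a periodic solution with $|x(t)|\ge N$ for all $t$.
\end{lemma}
\begin{proof}
\emph{Step 1: the unknowns.} They are $n_1,n_2,\rho>0$ and $\psi\in\dR$, ranging over a compact set chosen below, and a continuous $2\pi$-periodic function $\tilde x$. Define $R$ and $\Omega$ by
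\[
\nu_1:=k_1\Omega-1=\sqrt{c_1n_1/R},\qquad\nu_2:=k_2\Omega-\omega=-\sqrt{c_2n_2/R}.
\]
Explicitly, $\mu\sqrt R=(k_2/k_1)\sqrt{c_1n_1}+\sqrt{c_2n_2}$. Thus $R\to\infty$ and $\Omega\to1/k_1$ as $\mu\to0$. Put $G_j:=G(ik_j\Omega)$. Since $G_j=-c_j\nu_j^{-2}-id_j\nu_j^{-1}+O(1)$,
\begin{equation}\label{Gj}
R/G_j=-n_j\big(1-i\nu_jd_j/c_j\big)+O(1/R).
\end{equation}
Set
\[
x(\vartheta):=\re\sum_{j=1}^2\frac{Ra_j}{G_j}\,e^{ik_j\vartheta}(ik_j\Omega I-A)^{-1}b+\tilde x(\vartheta),\qquad u(\vartheta):=\kappa(x(\vartheta)).
\]
Then $Kx=RY+K\tilde x$. Let $\hat u_k$ be the Fourier coefficients of $u$. The function $t\mapsto x(\Omega t)$ solves the closed loop if
\begin{gather}
\tilde x=\sum_{k\neq\pm k_1,\pm k_2}(ik\Omega I-A)^{-1}b\,\hat u_ke^{ik\vartheta},\label{rest}\\
e_j:=-2\hat u_{k_j}\bar a_j+R|a_j|^2/G_j=0,\qquad j=1,2.\label{main}
\end{gather}
For small $\mu$, the right-hand side of \eqref{rest} lies in a fixed closed ball ${\cal S}$ of the periodic space $W^{1,2}$, because $|u|\le1$. This ball is convex and compact in the uniform norm. We restrict $\tilde x$ to ${\cal S}$.

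\emph{Step 2: the limiting equations.} Equations \eqref{main} are equivalent to the vanishing of
\[
F:=\big(\re e_1,\ \re e_2,\ \sqrt R\,(k_1\im e_1+k_2\im e_2),\ \im e_2\big).
\]
We have $u=-\sgn Y$ outside the set $\{|Y|\le C/R\}$. The measure of this set tends to zero uniformly, so $-2\hat u_{k_j}\to s_j$. The integral of $|Y'|$ over this set is $O(1/R)$, because $Y$ has at most $2k_2$ monotone arcs. Hence
\[
\sum_jk_j\im(-2\hat u_{k_j}\bar a_j)=-\frac1\pi\int_0^{2\pi}uY'\,d\vartheta=O(1/R).
\]
Put $n_1^0:=2(h-\rho h_\rho)$, $n_2^0:=2h_\rho/\rho$ and $g_j:=k_j\re d_j/\sqrt{c_j}>0$. By \eqref{sj} and \eqref{Gj}, as $\mu\to0$,
\[
F\to F^0:=\big(n_1^0-n_1,\ \ \rho^2(n_2^0-n_2),\ \ g_1n_1^{3/2}-g_2\rho^2n_2^{3/2},\ \ 2h_\psi\big).
\]
The convergence is uniform in the unknowns, the gain and the feedback.

\emph{Step 3: a fixed point.} Apply Lemma~\ref{lem:torque} with $g:=(g_1/g_2)^{2/3}$. When $n_j=n_j^0>0$, the third component of $F^0$ has the sign of $-\Phi$. Choose $\psi_-<\psi_+$ so that $h_\psi(\rho(\psi),\psi)$ is positive at $\psi_-$ and negative at $\psi_+$. Consider the set
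\[
|n_1-n_1^0|\le\delta',\qquad|n_2-n_2^0|\le\delta',\qquad|\rho-\rho(\psi)|\le\delta,\qquad\psi_-\le\psi\le\psi_+ .
\]
It is a box in the coordinates $\chi:=(n_1-n_1^0,\,n_2-n_2^0,\,\rho-\rho(\psi),\,\psi)$. Take $\delta$ small, and then $\delta'$ small. The $l$th component of $F^0$ is then positive on the lower $l$th face and negative on the upper one. The same holds for $F$ when $\mu$ is small, and also for all nearby gains. By compactness, one $\mu_0$ serves all of ${\cal K}_N$.

Map $(\chi,\tilde x)$ to the pair formed by the projection of $\chi+F$ onto the box and the right-hand side of \eqref{rest}. By Schauder's theorem, this map has a fixed point. The signs on the faces force $\chi$ to be interior, so $F=0$.

The resulting periodic solution has bounded period, and $\max|Kx|\to\infty$ as $\mu\to0$. Since $|\dot x|\le C(1+|x|)$, also $\min|x|\to\infty$.
\end{proof}

\begin{theorem}[Dependence on Arithmetic]\label{thm:arith}
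Consider the eight-state system \eqref{eight}.
\begin{enumerate}
\item[(a)] For every rational $\omega\in(1,2)$, both conclusions of Theorem~\ref{thm:close} hold.
\item[(b)] For all $\omega$ in a dense $G_\delta$ subset of $(1,2)$, every relay-like feedback with a stabilizing gain has, for each $N$, a solution with $|x(t)|\ge N$ for all $t\ge0$. For these $\omega$, no saturated linear feedback is globally stabilizing, and no best approximation feedback with a stabilizing weight closes the gap, whatever the horizon.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:close}. For (b), let ${\cal U}_N\subset(1,2)$ be the union, over all rationals, of the intervals given by Lemma~\ref{lem:periodic}. It is open and dense, so $\bigcap_N{\cal U}_N$ is a dense $G_\delta$ set by Baire's theorem. Take $\omega$ in this set, and a relay-like feedback with stabilizing gain $K$.

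If some $c_j\notin(0,\infty)$, Lemma~\ref{lem:spiral} gives an escaping solution, and a time shift finishes the proof. Assume then that $c_1,c_2>0$. Let $p$ be the polynomial \eqref{det}, with $\gamma$ chosen to make it Hurwitz. Take the logarithmic derivative of $(s-i\omega_j)^2(1+\gamma G(s))$ at $i\omega_j$. Since all eigenvalues of $A$ are imaginary, its real part is
\[
\re\frac{d_j}{c_j}=\re\frac{p'(i\omega_j)}{p(i\omega_j)}=\sum_{p(s)=0}\re\frac1{i\omega_j-s}>0 .
\]
Hence $K\in{\cal K}_N$ for all large $N$, and Lemma~\ref{lem:periodic} applies.
\end{proof}

\section{Critical Feasibility in Closed Loop}\label{sec:crit}

Following~\cite{BKM}, let $a_c(x):=\min\{\|u\|_{L^\infty}\mid u\in{\cal A}(x)\}$ be the critical bound, and let $u_c$ attain it. The function $a_c$ is the norm with unit ball ${\cal C}$. Consider the scheme that applies $u_c/\max\{1,a_c(x)\}$ over the \emph{whole} horizon and then repeats from the new state.

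\begin{theorem}[Scaled Critically Feasible Control]\label{thm:crit}
For every $T>0$, this scheme brings every initial state to the origin in finitely many rounds if and only if {\rm(G)} holds.
\end{theorem}
\begin{proof}
If $a_c(x_k)\le1$, then $x_{k+1}=0$. Otherwise $x_{k+1}=(1-1/a_c(x_k))\,e^{AT}x_k$. Until the origin is reached, we therefore have
\[
x_k=\Big(1-\sum_{l<k}\frac1{a_c(e^{lTA}x_0)}\Big)e^{kTA}x_0 ,
\]
and the origin is reached exactly when a partial sum reaches $1$. Under (G), the series diverges by comparison with the harmonic series. If (G) fails, some $x_0$ satisfies $|e^{At}x_0|\ge t^2$ for large $t$. For a large multiple of this $x_0$, the series has sum less than $1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For controllable single-input systems, the condition $\|e^{At}\|=O(t)$ is necessary for global stabilization by saturated linear feedback, and for closing the gap with a stabilizing weight. It is sufficient up to seven states, and in every dimension when the double imaginary eigenvalues are commensurable. With eight states it is no longer sufficient.

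Several questions remain open. The frequencies constructed in Theorem~\ref{thm:arith}(b) lie in very short intervals next to rationals, and we do not know whether every irrational $\omega$ gives an obstruction. The norm in Theorem~\ref{thm:close}(b) is adapted to the system, and we have not characterized the systems for which the $L^2$ norm itself closes the gap. Weights that are not stabilizing, and systems with several inputs, are not covered by our results.

\begin{thebibliography}{99}\small

\bibitem{BCKM} R.~S. Burachik, B.~I. Caldwell, C.~Y. Kaya and W.~M. Moursi, Best approximation optimal control for infeasible double integrator and Douglas--Rachford algorithm, arXiv:2602.07851 (2026).

\bibitem{BKM} R.~S. Burachik, C.~Y. Kaya and W.~M. Moursi, Infeasible and critically feasible optimal control, \emph{J. Optim. Theory Appl.} 203 (2024), 1219--1245.

\bibitem{Chitour} Y. Chitour, Stabilization of the complex double integrator by means of a saturated linear feedback, \emph{Math. Control Signals Systems} (2021).

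\bibitem{Filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{Fuller} A.~T. Fuller, In-the-large stability of relay and saturating control systems with linear controllers, \emph{Internat. J. Control} 10 (1969), 457--480.

\bibitem{Kleinman} D.~L. Kleinman, An easy way to stabilize a linear constant system, \emph{IEEE Trans. Automat. Control} 15 (1970), 692.

\bibitem{LCS} W. Liu, Y. Chitour and E.~D. Sontag, On finite-gain stabilizability of linear systems subject to input saturation, \emph{SIAM J. Control Optim.} 34 (1996), 1190--1219.

\bibitem{MRRS} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao and P.~O.~M. Scokaert, Constrained model predictive control: stability and optimality, \emph{Automatica} 36 (2000), 789--814.

\bibitem{SSY} H.~J. Sussmann, E.~D. Sontag and Y. Yang, A general result on the stabilization of linear systems using bounded controls, \emph{IEEE Trans. Automat. Control} 39 (1994), 2411--2425.

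\bibitem{SY} H.~J. Sussmann and Y. Yang, On the stabilizability of multiple integrators by means of bounded feedback controls, \emph{Proc. 30th IEEE Conference on Decision and Control} (1991), 70--72.

\bibitem{Teel} A.~R. Teel, Global stabilization and restricted tracking for multiple integrators with bounded controls, \emph{Systems Control Lett.} 18 (1992), 165--171.

\bibitem{Tsypkin} Ya.~Z. Tsypkin, \emph{Relay Control Systems}, Cambridge University Press, 1984.

\bibitem{TB} F. Tyan and D.~S. Bernstein, Global stabilization of systems containing a double integrator using a saturated linear controller, \emph{Internat. J. Robust Nonlinear Control} 9 (1999), 1143--1156.

\end{thebibliography}
\end{document}
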